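# Optimally Diverse Why-Provenance for Datalog in Polynomial Data Complexity under Priority and Hausdorff Ultrametrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An answer to a Datalog query can have exponentially many why-provenance explanations, and recognizing a single one is NP-complete. Calautti, Milani and Pieris recently proposed to compute $k$ explanations of maximum diversity. They showed that this is NP-hard under the symmetric difference distance, and their exact and approximate algorithms both rely on integer programming solvers.

We show that for other natural distances no solver is needed. Fix any Datalog query, and consider the explanations given by arbitrary proof trees. The input lists weighted groups of facts, and the distance between two explanations is the largest weight of a group that exactly one of them uses. This covers priority rankings of the facts, as well as the Hausdorff distance over any ultrametric on facts. We compute $k$ explanations that maximize the sum, or the minimum, of their pairwise distances. The algorithm is exact and deterministic, and its time is polynomial in $k$ and the input size. For the Hausdorff distance over an arbitrary metric on facts, we obtain a polynomial-time 2-approximation for the sum.

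The main tool is a polynomial with at most $k+1$ monomials that accepts a prescribed candidate, and otherwise accepts only candidates at least as far from $k$ given explanations. For unambiguous proof trees, in contrast, it is NP-hard to decide whether two explanations exist.

## 1 Introduction

Why-provenance [6] explains an answer to a query by listing the sets of database facts from which the answer can be derived. For Datalog, such an explanation is the set of facts at the leaves of a proof tree. Recursion makes this notion expensive. An answer may have exponentially many explanations, and deciding whether a given set of facts is one of them is NP-complete, even for a fixed linear query [7]. Recent systems therefore delegate the search to rule engines [10] or SAT solvers [8].

A user can read only a few explanations, and these should differ from each other. Calautti, Milani and Pieris [9] turned this requirement into an optimization problem, following work on diverse answers to conjunctive queries [1, 16]. If the distance and the diversity measure are left open, their problem reads as follows.

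> **PROBLEM:** DiverseWhyProvenance
>
> **INPUT:** A Datalog query, a database, an answer, and an integer $k$
>
> **OUTPUT:** $k$ distinct explanations of maximum diversity, or **fail** if there are fewer than $k$

They take the size of the symmetric difference as the distance, and the sum of the pairwise distances as the measure. They prove NP-hardness in data complexity, and give an exact algorithm and a greedy 2-approximation. Both algorithms call an integer linear programming (ILP) solver, so neither comes with a polynomial bound on its running time. The minimum pairwise distance is left as a measure for future work.

Since even one explanation is hard to recognize, one might expect a solver to be needed under every informative distance. This is our first question.

***Question 1.*** *Are there natural distances under which DiverseWhyProvenance is tractable for every fixed Datalog query?*

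The answer is yes, for the standard why-provenance based on arbitrary proof trees. Suppose the user names groups of facts, such as the facts from one source or one program module, and gives each group a weight. The *group distance* between two explanations is the largest weight of a group that exactly one of them uses. Special cases are the weight of the most important fact in the symmetric difference, and the Hausdorff distance induced by any ultrametric on facts.

Our main result, Theorem 7, holds for every fixed Datalog query, every explicitly listed group distance, and both the sum and the minimum. It lists the explanations in an order in which, for every $k$, the first $k$ are optimally diverse. Producing the first $k$ takes time polynomial in $k$ and the input size.

Ultrametrics are known to help with diverse query answers. Vee et al. [19] compare tuples by the first attribute on which they differ. Arenas, Merkl, Pichler and Riveros [1] give polynomial-time algorithms for ultrametrics, including on implicitly given sets whose nonempty balls can be explored efficiently. That assumption fails for why-provenance. A ball can consist of one set of facts, so finding an explanation in a prescribed ball is NP-hard.

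Our algorithm avoids this task. Given $k$ chosen explanations and a ball in which the next one might lie, we construct at most $k+1$ sets of facts with two properties:

- Every member of the ball is disjoint from an odd number of these sets.
- Anything disjoint from an odd number of them is at least as far from the chosen explanations as the members of the ball are.

An explanation satisfying such a parity condition can be found by Gaussian elimination. Thus we either learn that the ball holds no explanation, or obtain one that is at least as good, possibly somewhere else.

Facts often carry a metric that is not an ultrametric, such as distance in time, in space, or in a network.

***Question 2.*** *What can be guaranteed in polynomial time for an arbitrary metric on facts?*

For the Hausdorff distance, the sum, and arbitrary proof trees, we obtain a 2-approximation for every fixed Datalog query (Theorem 9). This matches the best known ratio for an explicitly listed metric space.

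The work [9] also considers unambiguous proof trees [8], and proves the same hardness result for both classes of trees.

***Question 3.*** *Do these algorithms extend to unambiguous proof trees?*

They do not, unless P = NP. For a fixed linear query, it is NP-hard to decide whether two such explanations exist (Theorem 2).

Several of our ingredients are known. Kaski, Koivisto and Nederlof [15] use Möbius inversion to list the sets generated by an acyclic circuit of unions in output-sensitive time. The multiplicative functions in Section 4 are the ones behind their method. Bérczi et al. [2] give an incremental polynomial-time algorithm for another enumeration problem with NP-hard membership. Neither work addresses diversity. Computing a linear span bottom-up is standard for tree automata [18] and in identity testing [17], and selecting partial solutions by Gaussian elimination is the rank-based approach of [4]. The optimality of greedy selection in ultrametric spaces is also known [1, 3, 13], and the selection rule of Section 7 is due to Hassin, Rubinstein and Tamir [14]. The new ingredient is the construction of Section 5, which makes the greedy step computable although membership is NP-hard.

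**Roadmap.** Section 2 fixes notation. Section 3 defines the distances and the problem, and treats unambiguous proof trees. Section 4 introduces parity tests, and Section 5 constructs the tests that we need. The exact algorithm is in Section 6 and the approximation algorithm in Section 7. Section 8 lists open problems. The proofs are in the appendix.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and $\mathbb F_2$ for the field with two elements. For a string $y$, its prefix of length $j$ is $y_{\le j}$. A set *meets* another set if they intersect, and *avoids* it otherwise.

**Datalog.** A *fact* is a relational atom over constants, and a *database* is a finite set of facts. A *rule* has the form $H \mathrel{:\!-} B_1,\dots,B_b$ with $b\ge1$. Its atoms are constant-free, and each variable of $H$ occurs in some $B_i$. A *program* $\Sigma$ is a finite set of rules. A predicate is *intensional* if it occurs in the head of a rule, and databases use only the other predicates. A *query* is a pair $Q=(\Sigma,R)$ with $R$ intensional. It is *linear* if no rule has two intensional atoms in its body.

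An *instance* $\alpha\leftarrow\beta_1,\dots,\beta_b$ of a rule over a database $D$ is obtained by replacing its variables with constants of $D$. We keep repetitions among the $\beta_i$. We study data complexity, so $Q$ is fixed and there are polynomially many instances.

**Why-Provenance.** We use the definitions of [7, 9].

**Definition 1 (Proof Trees and Explanations).** A *proof tree* of a fact $\alpha$ is a finite tree labeled with facts such that:

1. the root is labeled $\alpha$;
2. every leaf is labeled with a fact of $D$;
3. the labels of each inner node and of its children form a rule instance.

Its *support* is the set of its leaf labels. It is *unambiguous* if nodes with equal labels have isomorphic subtrees. The family $\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ consists of the supports of all proof trees of $R(\bar t)$. The family $\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q)$ consists of the supports of the unambiguous ones. ∎

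We abbreviate $\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ to $\mathcal W$. Unless stated otherwise, an *explanation* is a member of $\mathcal W$. Explanations are nonempty.

**Example 1.** We borrow an example from [7]. Take the rules $A(x)\mathrel{:\!-}P(x)$ and $A(x)\mathrel{:\!-}A(y),A(z),T(y,z,x)$, and the database
$$D=\{P(a),\,P(b),\,T(a,a,c),\,T(b,b,c),\,T(c,c,e)\}.$$
The fact $A(e)$ has three explanations:
$$S_a=\{P(a),T(a,a,c),T(c,c,e)\},\qquad S_b=\{P(b),T(b,b,c),T(c,c,e)\},\qquad D.$$
Only the first two come from unambiguous proof trees. ∎

**Distances.** An *ultrametric* is a symmetric nonnegative function $d$ with $d(x,x)=0$ and $d(x,z)\le\max\{d(x,y),d(y,z)\}$. We allow an ultrametric to put distinct points at distance zero. For a *metric* we do not allow this. All numbers in the input are rational.

## 3 Diverse Why-Provenance under Group and Hausdorff Distances

We first define the two kinds of distances that we study.

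**Definition 2 (Group Distance).** Let $\mathcal G=((G_1,w_1),\dots,(G_m,w_m))$ be a list of *groups* $G_j\subseteq D$ with weights $w_j\ge0$. A group *separates* $S,S'\subseteq D$ if exactly one of the two sets meets it. The *group distance* $d_{\mathcal G}(S,S')$ is the largest weight of a group that separates $S$ and $S'$, or $0$ if there is none. ∎

Groups may overlap, and the weights are arbitrary. If the groups are the single facts, then $d_{\mathcal G}(S,S')$ is the largest weight of a fact in the symmetric difference of $S$ and $S'$. We call this the *priority distance*.

**Definition 3 (Hausdorff Distance).** Let $\rho$ be a metric on $D$, and put $\rho(f,S)=\min_{g\in S}\rho(f,g)$. The *Hausdorff distance* between nonempty $S,S'\subseteq D$ is
$$H_\rho(S,S')=\max\Big\{\max_{f\in S}\rho(f,S'),\ \max_{f\in S'}\rho(f,S)\Big\}.\qquad∎$$

Two explanations are thus close if every fact of either one has a similar fact in the other. The next proposition relates the two notions and characterizes group distances.

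**Proposition 1.**

1. *If the metric $\rho$ is an ultrametric, then one can compute in polynomial time a list $\mathcal G$ such that $H_\rho=d_{\mathcal G}$ on nonempty sets.*
2. *A rational-valued function $d$ on pairs of subsets of $D$ is a group distance if and only if it is an ultrametric and $d(S\cup U,S'\cup U)\le d(S,S')$ for all $S,S',U\subseteq D$.*

Item (1) applies, for example, to the ultrametric on tuples used in [1, 19]. The inequality in item (2) says that adding the same facts to two explanations does not move them apart. The symmetric difference distance also has this property. The list given by item (2) can be exponentially long, and our running times are polynomial in the length of the list.

For a distance $d$ and a family $\mathcal S=\{S_1,\dots,S_k\}$, we consider the measures
$$\delta_{\mathsf{sum}}(\mathcal S)=\sum_{i<j}d(S_i,S_j),\qquad \delta_{\mathsf{min}}(\mathcal S)=\min_{i<j}d(S_i,S_j).$$
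Both are $0$ for $k\le1$. For $\star\in\{\mathsf{ALL},\mathsf{UN}\}$, a query $Q$ and a measure $\delta$, we study the following problem.

> **PROBLEM:** $\star$-DiverseWhyProvenance$[Q,\delta]$
>
> **INPUT:** A database $D$, a tuple $\bar t$, an integer $k>0$ in unary, and a distance given by a list $\mathcal G$ or by the table of a metric $\rho$
>
> **OUTPUT:** A $k$-element subfamily of $\mathsf{why}_\star(\bar t,D,Q)$ that maximizes $\delta$, or **fail** if there is none

For $\star=\mathsf{UN}$, it is already hard to tell whether to fail.

**Theorem 2.** *There is a fixed linear Datalog query $Q$ for which it is NP-hard to decide whether $|\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q)|\ge2$.*

Unless P = NP, no choice of distance, measure or approximation ratio makes the problem tractable for this query. From now on, $\star=\mathsf{ALL}$.

## 4 Finding Explanations via Parity Tests

Our algorithms access the query through one kind of request, which takes the place of the solver calls in [9].

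**Definition 4 (Parity Test).** A *parity test* of length $t$ is a list $T=(M_1,\dots,M_t)$ of subsets of $D$, possibly with repetitions. A set $S\subseteq D$ *passes* $T$ if it avoids $M_i$ for an odd number of indices $i$. ∎

For example, every set passes $(\emptyset)$, and the sets that pass $(\emptyset,G)$ are those that meet $G$.

**Theorem 3.** *Fix a Datalog query $Q$. Given $D$, $\bar t$ and a parity test $T$, one can in polynomial time find a member of $\mathcal W$ that passes $T$, or report that there is none.*

To see why, assign to each set $S$ the vector $v(S)\in\mathbb F_2^t$ whose $i$-th coordinate is $1$ exactly when $S$ avoids $M_i$. Writing $\odot$ for the coordinatewise product, we have
$$v(S\cup S')=v(S)\odot v(S').\tag{1}$$
Applying a rule is therefore a multilinear operation on these vectors, and passing $T$ is decided by a linear function of $v(S)$. So it suffices to evaluate the program bottom-up and keep, for each fact, supports whose vectors are linearly independent. At most $t$ supports are kept per fact.

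## 5 Parity Tests for Distant Explanations

Suppose a family $\mathcal S$ of $k$ explanations has been chosen. We want a new explanation that is as far from $\mathcal S$ as possible. The following notion serves both measures.

**Definition 5 (Domination).** A set $Y$ *dominates* a set $Z$ with respect to $\mathcal S$ if, for every $i\in[k]$, the $i$-th smallest distance from $Y$ to a member of $\mathcal S$ is at least the $i$-th smallest distance from $Z$ to a member of $\mathcal S$. ∎

### 5.1 Signatures and Loads

Let $\mathcal G$ be a list of groups. We add each single fact as a group of weight $0$, and sort the list so that $w_1\ge\dots\ge w_m$. This does not change the distance.

The *signature* of $S\subseteq D$ is the string $\sigma(S)\in\{0,1\}^m$ whose $j$-th bit is $1$ exactly when $S$ avoids $G_j$. Distinct sets have distinct signatures. Their distance is $w_j$, where $j$ is the first position at which the signatures differ.

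Given a multiset $X$ of strings, the *load* $\ell(u)$ of a string $u$ is the number of members of $X$ that have $u$ as a prefix. If $X$ consists of the signatures of the members of $\mathcal S$, then the loads of the prefixes of $\sigma(Y)$ count the members of $\mathcal S$ in smaller and smaller balls around $Y$. Smaller loads mean larger distances.

For $J\subseteq[m]$, the monomial $y^J=\prod_{j\in J}y_j$ equals $1$ at $\sigma(S)$ exactly when $S$ avoids $\bigcup_{j\in J}G_j$. A polynomial $p$ over $\mathbb F_2$ with $t$ monomials thus defines a parity test of length $t$, which $S$ passes exactly when $p(\sigma(S))=1$.

### 5.2 A Sparse Polynomial

The multilinear polynomial that recognizes a given string with $h$ zeros has $2^h$ monomials. Far fewer are needed if the polynomial may also accept strings whose loads are no larger. This is our main technical result.

**Lemma 4.** *Let $X$ be a multiset of $k$ strings from $\{0,1\}^n$, and let $z\in\{0,1\}^n$. In time polynomial in $k$ and $n$, one can compute a multilinear polynomial $p$ over $\mathbb F_2$, with at most $k+1$ monomials, such that:*

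1. *$p(z)=1$;*
2. *every $y\in\{0,1\}^n$ with $p(y)=1$ satisfies $\ell(y_{\le j})\le\ell(z_{\le j})$ for all $j\in[n]$.*

The polynomial may have to vanish on exponentially many strings, so ordinary interpolation does not suffice. We build it from the last variable to the first, and keep the number of monomials in the variables after position $j$ at most $\ell(z_{\le j})+1$. Rejecting all extensions of a prefix $u$ of length $j$ then imposes at most that many linear conditions. We need to reject $u$ only if at least that many members of $X$ extend $u$. Hence each new monomial can be charged to its own member of $X$.

The bound $k+1$ is tight. If $z$ is the zero string and $X$ consists of $k$ distinct unit vectors, then $p$ must contain the constant monomial and $k$ monomials of degree one.

Translating Lemma 4 into parity tests gives the following.

**Theorem 5.** *Given a list of groups $\mathcal G$ and a family $\mathcal S$ of $k\ge0$ subsets of $D$, one can compute in polynomial time a set $\mathsf{Tests}(\mathcal S)$ of parity tests, each of length at most $k+1$, such that:*

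1. *no member of $\mathcal S$ passes any of these tests;*
2. *every $Z\subseteq D$ with $Z\notin\mathcal S$ passes some test $T\in\mathsf{Tests}(\mathcal S)$ such that all sets passing $T$ dominate $Z$ with respect to $\mathcal S$ under $d_{\mathcal G}$.*

**Example 2.** In Example 1, let $G_1=\{P(a)\}$ have weight $2$ and $G_2=\{P(b)\}$ have weight $1$. The signatures of $S_a$, $S_b$ and $D$ begin with $01$, $10$ and $00$. Suppose $\mathcal S=\{S_a,S_b\}$. For $X=\{01,10\}$ and $z=00$, Lemma 4 gives $1+y_1+y_2$, which is the test $(\emptyset,G_1,G_2)$. The set $D$ passes it, while $S_a$ and $S_b$ do not. A set whose signature begins with $11$ also passes. This is harmless, since its distances to $\mathcal S$ are $1$ and $2$, as for $D$. ∎

Let $\mathsf{Candidates}(\mathcal S)$ be the list of explanations obtained by applying Theorem 3 to each test in $\mathsf{Tests}(\mathcal S)$. By Theorems 3 and 5:

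**Corollary 6.** *For a fixed query, $\mathsf{Candidates}(\mathcal S)$ is computable in polynomial time and is contained in $\mathcal W\setminus\mathcal S$. Under $d_{\mathcal G}$, every member of $\mathcal W\setminus\mathcal S$ is dominated by one of its members.*

## 6 Exact Computation under Group Distances

The *gain* of $Y$ with respect to $\mathcal S$ is $\sum_{S\in\mathcal S}d_{\mathcal G}(Y,S)$ when $\delta=\delta_{\mathsf{sum}}$, and $\min_{S\in\mathcal S}d_{\mathcal G}(Y,S)$ when $\delta=\delta_{\mathsf{min}}$. For $\mathcal S=\emptyset$ it is $0$. Algorithm 1 repeatedly outputs a candidate of maximum gain.

> **Algorithm 1:** $\mathsf{ListDiverse}[Q,\delta]$
>
> **Input:** A database $D$, a tuple $\bar t$, and a list of groups $\mathcal G$
>
> 1. Set $\mathcal S:=\emptyset$.
> 2. Compute $\mathcal L:=\mathsf{Candidates}(\mathcal S)$. If $\mathcal L$ is empty, halt.
> 3. Output a member $Y$ of $\mathcal L$ of maximum gain.
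> 4. Add $Y$ to $\mathcal S$ and go to step 2.

For the sum, this is the greedy rule of [9], with Corollary 6 replacing the ILP solver. For the minimum, it is the farthest-first rule of Gonzalez [12]. Under an ultrametric both rules are exact, which gives our main result.

**Theorem 7.** *Fix a Datalog query $Q$ and $\delta\in\{\delta_{\mathsf{sum}},\delta_{\mathsf{min}}\}$. On input $D$, $\bar t$ and $\mathcal G$, Algorithm 1 lists $\mathcal W=\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ without repetitions, in an order $S_1,S_2,\dots$ with the following properties for every $k\ge1$.*

1. *Within time polynomial in $k$ and the input size, it has output $S_k$ or halted.*
2. *If $k\le|\mathcal W|$, then $\{S_1,\dots,S_k\}$ maximizes $\delta$ under $d_{\mathcal G}$ among all $k$-element subfamilies of $\mathcal W$.*
3. *If $k\le|\mathcal W|$ and $\delta=\delta_{\mathsf{min}}$, then this family also minimizes the covering radius $\max_{Z\in\mathcal W}\min_{i\in[k]}d_{\mathcal G}(Z,S_i)$.*

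Item (3) gives a guarantee about the explanations that are not shown, although there may be exponentially many of them. By Theorem 7 and Proposition 1:

**Corollary 8.** *For every fixed Datalog query $Q$ and $\delta\in\{\delta_{\mathsf{sum}},\delta_{\mathsf{min}}\}$, the problem $\mathsf{ALL}$-DiverseWhyProvenance$[Q,\delta]$ is solvable in polynomial time for explicitly listed group distances. This includes priority distances and Hausdorff distances over ultrametrics.*

Some restriction on the ultrametric between explanations is necessary. Put $D$ at distance $2$ from every other set, and all other pairs of distinct sets at distance $1$. This is an ultrametric computable in polynomial time. When $|\mathcal W|\ge2$, an optimal pair contains $D$ exactly when $D\in\mathcal W$, and Theorem 7 handles the case $|\mathcal W|\le1$. Finding an optimal pair would thus decide whether $D\in\mathcal W$. This is the NP-hard membership problem of [7], with the database restricted to the candidate explanation.

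## 7 Approximation Algorithm for Arbitrary Metrics on Facts

For an arbitrary metric $\rho$, the distance $H_\rho$ need not be an ultrametric. It does satisfy
$$H_\rho(S,S')=\max_{f\in D}\big|\rho(f,S)-\rho(f,S')\big|.\tag{2}$$
To find two unchosen explanations at maximum distance, it therefore suffices to minimize and maximize $\rho(f,\cdot)$ over $\mathcal W\setminus\mathcal S$ for each fact $f$. This amounts to meeting or avoiding one ball around $f$, and such a condition can be added to any parity test. We then follow [14] and repeatedly output a farthest pair of unchosen explanations.

**Theorem 9.** *Fix a Datalog query $Q$. Given $D$, $\bar t$ and a metric $\rho$ on $D$, one can list $\mathcal W=\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ without repetitions, in an order $S_1,S_2,\dots$ with the following properties for every $k\ge1$.*

1. *Within time polynomial in $k$ and the input size, the algorithm has output $S_k$ or halted.*
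2. *Under $H_\rho$, every $k$-element subfamily $\mathcal O$ of $\mathcal W$ satisfies*
$$\delta_{\mathsf{sum}}(\{S_1,\dots,S_k\})\ \ge\ \tfrac12\,\delta_{\mathsf{sum}}(\mathcal O).$$

For the query $\mathit{Ans}\mathrel{:\!-}P(x)$, the explanations are the single facts. The problem is then max-sum dispersion in an explicitly given metric space. For that problem, no polynomial-time algorithm achieves a constant ratio below $2$, assuming that the planted clique problem is hard [5].

## 8 Conclusion

For every fixed Datalog query and arbitrary proof trees, optimally diverse explanations can be computed in polynomial time under explicitly listed group distances. Under the Hausdorff distance over any metric, the sum can be approximated within a factor of two. The NP-hardness of recognizing an explanation does not obstruct these results, because a diverse selection never requires one particular explanation.

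Our results do not cover the symmetric difference distance of [9], under which the problem remains NP-hard. We have not implemented the algorithms or optimized their polynomial running times. We also leave two problems open. Does $\delta_{\mathsf{min}}$ have a polynomial-time constant-factor approximation under the Hausdorff distance over an arbitrary metric? Can the order of Theorem 7 be produced with a delay that is polynomial in the input size alone?

## A Proofs of Section 3

### A.1 Proof of Proposition 1

**Item (1).** Let $r$ be a positive value of $\rho$. Since $\rho$ is an ultrametric, $\rho(f,g)<r$ is an equivalence relation on $D$. Add each of its classes to $\mathcal G$ with weight $r$. Over all $r$, this gives at most $|D|^3$ groups.

For nonempty $S$ and $S'$, we have $H_\rho(S,S')<r$ exactly when every fact of either set has an equivalent fact in the other. This holds exactly when no group of weight $r$ separates $S$ and $S'$. Since $H_\rho(S,S')$ is $0$ or a positive value of $\rho$, it equals $d_{\mathcal G}(S,S')$.

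**Item (2).** A group that separates $S$ from $S''$ separates $S$ from $S'$, or $S'$ from $S''$. Hence a group distance is an ultrametric. A group that separates $S\cup U$ from $S'\cup U$ is avoided by $U$, and so separates $S$ from $S'$. This gives the inequality.

Conversely, let $d$ have both properties, and let $r$ be a positive value of $d$. Write $S\sim S'$ if $d(S,S')<r$. This is an equivalence relation, and $S\sim S'$ implies $S\cup U\sim S'\cup U$. Taking $U=S$ shows that each class is closed under union. Each class therefore has a largest member, which we call its *top*. For every top $K$, add the group $D\setminus K$ with weight $r$. We claim that some group of weight $r$ separates $S$ and $S'$ exactly when $S\not\sim S'$.

Suppose that $S\sim S'$ and $S\subseteq K$ for a top $K$. Then $S'\cup K\sim S\cup K=K$, so $S'\subseteq K$. By symmetry, equivalent sets are not separated.

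Suppose now that $S$ and $S'$ are not separated, and let $K$ and $K'$ be the tops of their classes. From $S\subseteq K$ we get $S'\subseteq K$. Since $K'\sim S'$, the previous paragraph gives $K'\subseteq K$. By symmetry $K=K'$, so $S\sim S'$.

This proves the claim. The groups obtained for all positive values $r$ therefore define $d$. ∎

### A.2 Proof of Theorem 2

The following problem is NP-complete [11]: given a directed graph with distinct nodes $s_1,t_1,s_2,t_2$, are there node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$? Add a new node $c$ and the edges $(t_1,c)$ and $(c,s_2)$. The two paths exist exactly when the new graph has a simple path from $s_1$ to $t_2$ through $c$.

**The Reduction.** The query has the nullary answer predicate $\mathit{Ans}$ and the linear rules
$$\begin{aligned}
C(i)&\mathrel{:\!-}\mathit{First}(i)\\
C(j)&\mathrel{:\!-}C(i),\,E(x,y,i,j)\\
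P(x)&\mathrel{:\!-}C(i),\,\mathit{Last}(i),\,\mathit{Src}(x)\\
P(y)&\mathrel{:\!-}P(x),\,E(x,y,i,j)\\
P(y)&\mathrel{:\!-}P(x),\,E(x,y,i,j),\,\mathit{Mark}(y)\\
\mathit{Ans}&\mathrel{:\!-}P(x),\,\mathit{Tgt}(x).
\end{aligned}$$
Number the edges of the new graph from $1$ to $n$. The database $D$ contains $E(a,b,i-1,i)$ for the $i$-th edge $(a,b)$. It also contains $\mathit{First}(0)$, $\mathit{Last}(n)$, $\mathit{Src}(s_1)$, $\mathit{Tgt}(t_2)$ and $\mathit{Mark}(c)$.

**Correctness.** The inner nodes of a proof tree of $\mathit{Ans}$ form a path with labels
$$\mathit{Ans},\ P(a_h),\dots,P(a_0),\ C(n),\dots,C(0),$$
where $a_0,\dots,a_h$ is a walk from $s_1$ to $t_2$. Every such walk arises in this way.

The derivation of $C(n)$ uses every $E$-fact. The support is therefore $D$ if the fifth rule is used, and $D\setminus\{\mathit{Mark}(c)\}$ otherwise. The fifth rule is available exactly at the steps that enter $c$, and it can always be replaced by the fourth.

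In a finite tree, a node and a proper descendant never have isomorphic subtrees. So if the tree is unambiguous, the walk is a simple path. Conversely, if the walk is a simple path, all inner nodes have distinct labels and the tree is unambiguous. Hence there are two unambiguous supports exactly when some simple path from $s_1$ to $t_2$ passes through $c$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 3

Let $T=(M_1,\dots,M_t)$, and let $v$ be the map of Section 4. Equation (1) holds because a union avoids $M_i$ exactly when both of its parts do.

**The Procedure.** Consider the facts in $D$, the facts occurring in rule instances, and $R(\bar t)$. For each such fact $\alpha$, we maintain a family $\mathcal B(\alpha)$ of subsets of $D$, initially empty. A *proposal* for $\alpha$ is either

- the set $\{\alpha\}$, if $\alpha\in D$, or
- a set $S_1\cup\dots\cup S_b$, where $\alpha\leftarrow\beta_1,\dots,\beta_b$ is a rule instance and $S_i\in\mathcal B(\beta_i)$ for all $i\in[b]$.

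Let $V(\alpha)$ be the span of $\{v(S):S\in\mathcal B(\alpha)\}$. While some fact $\alpha$ has a proposal $S$ with $v(S)\notin V(\alpha)$, add $S$ to $\mathcal B(\alpha)$. At the end, return a member of $\mathcal B(R(\bar t))$ that passes $T$, or report that there is none.

**Running Time.** Each addition raises the dimension of some $V(\alpha)\subseteq\mathbb F_2^t$, so there are at most $t$ additions per fact. A rule instance with $b$ body atoms has at most $t^b$ proposals at any time, and $b$ is bounded because $Q$ is fixed. Each proposal is checked by Gaussian elimination. The total time is polynomial.

**Correctness.** By induction on the additions, each member of $\mathcal B(\alpha)$ is the support of a proof tree of $\alpha$. So any returned set is an explanation that passes $T$.

For the converse, we show that on termination $v(S)\in V(\alpha)$ for the support $S$ of every proof tree of $\alpha$. We use induction on the tree. For a single leaf, $S=\{\alpha\}$ is a proposal, so $v(S)\in V(\alpha)$.

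Otherwise, the root uses an instance $\alpha\leftarrow\beta_1,\dots,\beta_b$, and $S$ is the union of the supports $S_1,\dots,S_b$ of its subtrees. By (1),
$$v(S)=v(S_1)\odot\dots\odot v(S_b).$$
By induction, each $v(S_i)$ is a sum of vectors $v(S_i')$ with $S_i'\in\mathcal B(\beta_i)$. Expanding the product expresses $v(S)$ as a sum of vectors
$$v(S_1')\odot\dots\odot v(S_b')=v(S_1'\cup\dots\cup S_b').$$
These are vectors of proposals for $\alpha$, and so they lie in $V(\alpha)$.

Finally, a set $S$ passes $T$ exactly when the coordinates of $v(S)$ sum to $1$ in $\mathbb F_2$. If no member of $\mathcal B(R(\bar t))$ passes $T$, this sum vanishes on all of $V(R(\bar t))$. Then no explanation passes $T$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 4

Put $\lambda_i=\ell(z_{\le i})$, so that $k=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_n$. Call $y\in\{0,1\}^n$ *bad* if $\ell(y_{\le j})>\lambda_j$ for some $j\in[n]$. We need a polynomial that equals $1$ at $z$ and vanishes at every bad string.

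For $i=n,n-1,\dots,0$, we construct a family $\mathcal J_i$ of subsets of $\{i+1,\dots,n\}$ and a polynomial $p_i$ in the space
$$V_i=\operatorname{span}_{\mathbb F_2}\{y^J:J\in\mathcal J_i\}.$$
They will satisfy the following invariants.

- **(a)** $|\mathcal J_i|\le\lambda_i+1$.
- **(b)** $J\setminus[j]\in\mathcal J_j$ for all $J\in\mathcal J_i$ and $i\le j\le n$.
- **(c)** $p_i(z)=1$, and $p_i(y)=0$ for every bad $y$ with $y_{\le i}=z_{\le i}$.

Then $p=p_0$ proves the lemma.

For $i=n$, take $\mathcal J_n=\{\emptyset\}$ and $p_n=1$. Invariants (a) and (b) are immediate, and (c) holds because $z$ is not bad.

Suppose the construction has been carried out for $n,\dots,i$, where $i\ge1$. In both cases below, every $J\in\mathcal J_{i-1}$ satisfies $J\setminus\{i\}\in\mathcal J_i$. So (b) for $i-1$ follows from (b) for $i$, and only (a) and (c) remain to be checked.

**Case $z_i=1$.** Define
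$$\mathcal J_{i-1}=\{J\cup\{i\}:J\in\mathcal J_i\},\qquad p_{i-1}=y_i\,p_i.$$
Invariant (a) holds because $\lambda_i\le\lambda_{i-1}$. Clearly $p_{i-1}(z)=1$. Let $y$ be bad with $y_{\le i-1}=z_{\le i-1}$. If $y_i=0$, the first factor of $p_{i-1}$ vanishes. If $y_i=1$, then $y_{\le i}=z_{\le i}$ and the second factor vanishes. This proves (c).

**Case $z_i=0$.** Let $s$ be the string $z_{\le i-1}$ followed by $1$. Its load is $\lambda_{i-1}-\lambda_i$.

Call a string $u$ of length at most $n$ *crowded* if it has $s$ as a prefix and $\ell(u)>\lambda_{|u|}$. Let $U$ be the set of crowded strings that have no crowded proper prefix. No member of $U$ is a prefix of another, so each member of $X$ extends at most one of them. Hence
$$\sum_{u\in U}(\lambda_{|u|}+1)\ \le\ \sum_{u\in U}\ell(u)\ \le\ \ell(s)\ =\ \lambda_{i-1}-\lambda_i.\tag{3}$$

For $q\in V_i$ and $u\in U$, let $q|_u$ be the polynomial obtained from $q$ by substituting $u_j$ for $y_j$ for all $j\le|u|$. This turns a monomial $y^J$ into $0$ or $y^{J\setminus[|u|]}$. By (b), we have $q|_u\in V_{|u|}$. We thus obtain a linear map
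$$\Phi:V_i\to\bigoplus_{u\in U}V_{|u|},\qquad \Phi(q)=(q|_u)_{u\in U}.$$
By (a) and (3), its codomain has dimension at most $\lambda_{i-1}-\lambda_i$.

The vectors $\Phi(y^J)$ with $J\in\mathcal J_i$ span the image of $\Phi$. Choose $\mathcal N\subseteq\mathcal J_i$ such that the vectors with $J\in\mathcal N$ form a basis of this image. Then $|\mathcal N|\le\lambda_{i-1}-\lambda_i$. Moreover, there is a polynomial $q$ in the span of $\{y^J:J\in\mathcal N\}$ with $\Phi(q)=\Phi(p_i)$. If $U$ is empty, then $\mathcal N=\emptyset$ and $q=0$. Define
$$\mathcal J_{i-1}=\mathcal J_i\cup\{J\cup\{i\}:J\in\mathcal N\},\qquad p_{i-1}=p_i+y_i\,q.$$

Invariant (a) follows from
$$|\mathcal J_{i-1}|\le(\lambda_i+1)+(\lambda_{i-1}-\lambda_i)=\lambda_{i-1}+1.$$

For (c), note first that $p_{i-1}(z)=p_i(z)=1$, because $z_i=0$. Let $y$ be bad with $y_{\le i-1}=z_{\le i-1}$. If $y_i=0$, then $y_{\le i}=z_{\le i}$ and $p_{i-1}(y)=p_i(y)=0$.

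Suppose instead that $y_i=1$. An index $j$ with $\ell(y_{\le j})>\lambda_j$ must be at least $i$, because the shorter prefixes of $y$ and $z$ coincide. So $y$ has a crowded prefix, and therefore a prefix $u\in U$. Since $q|_u=p_i|_u$, we have $q(y)=p_i(y)$. Thus $p_{i-1}(y)=p_i(y)+q(y)=0$ in $\mathbb F_2$.

**Running Time.** A crowded string has positive load, so $U$ can be found among the at most $kn$ nonempty prefixes of members of $X$. The matrix of $\Phi$ has at most $k$ rows and $k+1$ columns. Gaussian elimination gives $\mathcal N$ and $q$. Each of the $n$ steps therefore takes polynomial time. ∎

### C.2 Proof of Theorem 5

If $k=0$, the single test $(\emptyset)$ has both properties. Assume $k\ge1$. Prepare $\mathcal G$ as in Section 5.1, and take loads with respect to the signatures of the members of $\mathcal S$.

**The Tests.** Call a nonempty string $u$ of length at most $m$ a *frontier string* if $\ell(u)=0$ and $\ell(u_{\le|u|-1})>0$. Such a string is obtained by flipping the last bit of a prefix of $\sigma(S)$ for some $S\in\mathcal S$. So there are at most $km$ frontier strings.

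For each frontier string $u$, apply Lemma 4 with $n=|u|$, with $z=u$, and with the multiset of the strings $\sigma(S)_{\le n}$ for $S\in\mathcal S$. Truncation does not change the loads of strings of length at most $n$. Let $T_u$ be the parity test that has the set $\bigcup_{j\in J}G_j$ for each monomial $y^J$ of the resulting polynomial. Let $\mathsf{Tests}(\mathcal S)$ consist of these tests.

By Lemma 4, each $T_u$ has length at most $k+1$. Every set whose signature begins with $u$ passes $T_u$. Furthermore, every set $Y$ that passes $T_u$ satisfies
$$\ell(\sigma(Y)_{\le j})\le\ell(u_{\le j})\qquad\text{for all }j\le|u|.\tag{4}$$

**Item (1).** For $j=|u|$, inequality (4) gives $\ell(\sigma(Y)_{\le|u|})=0$. Hence $Y\notin\mathcal S$.

**Item (2).** Let $Z\notin\mathcal S$. Since $\sigma$ is injective, $\ell(\sigma(Z))=0$. The shortest prefix $u$ of $\sigma(Z)$ with load $0$ is a frontier string, and $Z$ passes $T_u$.

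Let $Y$ be any set that passes $T_u$. Then
$$\ell(\sigma(Y)_{\le j})\le\ell(\sigma(Z)_{\le j})\qquad\text{for all }0\le j\le m.\tag{5}$$
Indeed, for $j\le|u|$ this is (4), and for larger $j$ both sides are $0$.

Fix $i\in[k]$, and let $r$ be the $i$-th smallest distance from $Y$ to a member of $\mathcal S$. Let $j$ be the number of groups of weight greater than $r$. Two sets are at distance at most $r$ exactly when their signatures agree on the first $j$ positions. So the left side of (5) is at least $i$, and therefore so is the right side. At least $i$ members of $\mathcal S$ are thus within distance $r$ of $Z$. The $i$-th smallest distance from $Z$ is at most $r$, and hence $Y$ dominates $Z$. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 7

Write $d=d_{\mathcal G}$. By Corollary 6, the list $\mathcal L$ contains only unchosen explanations, and it is empty only when $\mathcal S=\mathcal W$. So the algorithm lists $\mathcal W$ without repetitions. Each iteration takes time polynomial in $|\mathcal S|$ and the input size, which proves item (1).

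If $Y$ dominates $Z$, then the gain of $Y$ is at least that of $Z$. By Corollary 6, each output therefore has maximum gain among all members of $\mathcal W\setminus\mathcal S$. The rest is the usual exchange argument for ultrametrics, which we include for completeness.

**Item (2).** Fix $k\le|\mathcal W|$. We show by induction on $i\le k$ that $\mathcal A=\{S_1,\dots,S_i\}$ is contained in some optimal $k$-element family $\mathcal O$. This is trivial for $i=0$.

Let $i<k$ and $Y=S_{i+1}$. If $Y\in\mathcal O$, there is nothing to prove. Otherwise, let $Z$ be a member of $\mathcal O\setminus\mathcal A$ nearest to $Y$, and put
$$\mathcal O'=(\mathcal O\setminus\{Z\})\cup\{Y\}.$$
For every $S\in\mathcal O\setminus\mathcal A$, the choice of $Z$ gives
$$d(S,Z)\le\max\{d(S,Y),d(Y,Z)\}=d(S,Y).$$
So replacing $Z$ by $Y$ decreases none of the distances to the other members of $\mathcal O\setminus\mathcal A$. Since $Y$ has maximum gain with respect to $\mathcal A$, the replacement does not decrease the sum (respectively, the minimum) of the distances to $\mathcal A$ either. All other distances are unchanged. Hence $\delta(\mathcal O')\ge\delta(\mathcal O)$, and $\mathcal O'$ is an optimal family that contains $S_1,\dots,S_{i+1}$.

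**Item (3).** Let $r$ be the covering radius of $\{S_1,\dots,S_k\}$. We may assume $r>0$, so $S_{k+1}$ exists and has gain $r$. For $\delta_{\mathsf{min}}$, the gains of $S_2,S_3,\dots$ at the times they are chosen are nonincreasing. Hence $S_1,\dots,S_{k+1}$ are pairwise at distance at least $r$.

Consider any $k$-element family with covering radius $r'$. Two of $S_1,\dots,S_{k+1}$ are within distance $r'$ of the same member of that family. Since $d$ is an ultrametric, they are within distance $r'$ of each other. Thus $r'\ge r$. ∎

## E Proofs of Section 7

### E.1 Proof of Theorem 9

We first verify (2). The triangle inequality gives $\rho(f,S')\le\rho(f,S)+H_\rho(S,S')$, and likewise with $S$ and $S'$ exchanged. So the right side of (2) is at most $H_\rho(S,S')$. Equality is attained at a fact $f\in S\cup S'$ that attains the maximum in Definition 3. It follows that $H_\rho$ is a metric on nonempty sets.

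**Finding a New Explanation that Meets or Avoids a Set.** Let $\mathcal S$ be the family of explanations chosen so far. Compute $\mathsf{Tests}(\mathcal S)$ with the single facts as groups. By Theorem 5, a subset of $D$ passes at least one of these tests exactly when it is not in $\mathcal S$.

For a test $T=(M_1,\dots,M_t)$ and a set $G\subseteq D$, put $T^G=(M_1\cup G,\dots,M_t\cup G)$. A set passes $T^G$ exactly when it passes $T$ and avoids $G$. Consequently, it passes the concatenation of $T$ and $T^G$ exactly when it passes $T$ and meets $G$.

We apply Theorem 3 to these tests for all $T\in\mathsf{Tests}(\mathcal S)$. In polynomial time, this finds a member of $\mathcal W\setminus\mathcal S$ that avoids $G$ if there is one. It likewise finds a member that meets $G$ if there is one.

**Finding a Farthest Pair.** For all $f,g\in D$, with $r=\rho(f,g)$, search for

- an unchosen explanation that meets $\{h\in D:\rho(f,h)\le r\}$, and
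- an unchosen explanation that avoids $\{h\in D:\rho(f,h)<r\}$.

These conditions say that $\rho(f,\cdot)\le r$ and $\rho(f,\cdot)\ge r$, respectively. Let $\mathcal L$ be the set of all explanations found.

If $\mathcal W\setminus\mathcal S$ is nonempty, then for every $f$ the set $\mathcal L$ contains a minimizer and a maximizer of $\rho(f,\cdot)$ over $\mathcal W\setminus\mathcal S$. By (2), the sets $\mathcal L$ and $\mathcal W\setminus\mathcal S$ have the same diameter. In particular, if $|\mathcal L|\le1$, then $\mathcal L=\mathcal W\setminus\mathcal S$.

**The Algorithm.** If $|\mathcal L|\le1$, output the member of $\mathcal L$, if any, and halt. Otherwise, output a farthest pair of $\mathcal L$, add both of its members to $\mathcal S$, and repeat. This lists $\mathcal W$ without repetitions and satisfies item (1).

**The Approximation Ratio.** We recall the analysis of this selection rule from [14]. It applies to any finite metric space and proceeds by induction on $k$. The cases $k\le1$ are trivial.

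Let $k\ge2$, and let $\Delta=H_\rho(S_1,S_2)$ be the diameter of $\mathcal W$. Given a $k$-element family $\mathcal O$, delete two of its members, including any of $S_1$ and $S_2$ that it contains. Call the result $\mathcal O'$. The deletion removes $2k-3$ pairs, each at distance at most $\Delta$.

After its first two outputs, the algorithm applies the same rule to $\mathcal W\setminus\{S_1,S_2\}$, which contains $\mathcal O'$. By induction,
$$\delta_{\mathsf{sum}}(\mathcal O)\ \le\ \delta_{\mathsf{sum}}(\mathcal O')+(2k-3)\Delta\ \le\ 2\,\delta_{\mathsf{sum}}(\{S_3,\dots,S_k\})+(2k-3)\Delta.$$
For each $i\ge3$, the triangle inequality gives $H_\rho(S_i,S_1)+H_\rho(S_i,S_2)\ge\Delta$. Hence
$$\delta_{\mathsf{sum}}(\{S_1,\dots,S_k\})\ \ge\ \delta_{\mathsf{sum}}(\{S_3,\dots,S_k\})+(k-1)\Delta.$$
Combining the two inequalities yields $\delta_{\mathsf{sum}}(\mathcal O)\le2\,\delta_{\mathsf{sum}}(\{S_1,\dots,S_k\})$, which is item (2). ∎
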